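# Learning KAMA layers: $O(d^2)$ random planes suffice for gradient descent on the geodesic loss

Claude

*Autonomous unpublished manuscript*

## Abstract

A KAMA layer is a product of $k$ Givens rotations in $\mathbb R^d$ whose planes are drawn at random and whose angles are learned. We prove that such a layer becomes well conditioned as soon as $k$ passes the parameter count. Fix $\varepsilon>0$, let $k\ge(1+\varepsilon)\binom d2$, and initialize the angles uniformly. With probability tending to one as $d\to\infty$, the least singular value of the Jacobian is at least $c_\varepsilon\sqrt k/d$ at every point within distance $c_\varepsilon\sqrt{k/d}$ of the initialization. The threshold is sharp, and for $k=O(d^2)$ both bounds are optimal up to constants.

Consequently, for $k\ge Cd^2$ with $C$ an absolute constant, gradient descent on the squared geodesic distance converges linearly to every target rotation, from one initialization that works for all targets. At $k=(1+\varepsilon)\binom d2$ the same holds for all targets within a constant fraction of the diameter from the initial product. The results extend to rectangular layers.

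## 1 Introduction

Products of two-dimensional rotations are a standard way to parameterize orthogonal weights. They appear in optimization [Shalit and Chechik, 2014], in fast approximate transforms [Frerix and Bruna, 2019] and in optical hardware [Clements et al., 2016]. In these works the planes are either designed in advance or selected for the target.

The KAMA-NNs of [Choromanski et al., 2019] are trained more simply. The planes are sampled once, and the angles are fitted by back-propagation. The authors report that learning the planes brings no gain. However, their convergence theorem concerns a different procedure, which appends greedily chosen rotations, and it guarantees only stationarity. This leaves a basic question. **How many random planes does gradient descent on the angles need?**

A similar question arises for parameterized unitary circuits. Landscapes are known to be free of traps if one assumes that the Jacobian is onto [Rabitz et al., 2004]. Experiments show a transition near the dimension of the group [Kiani et al., 2020], which [Larocca et al., 2023] relate to saturation of the Jacobian's rank. Convergence proofs such as [You et al., 2022] use polynomial overparameterization, so that the Jacobian barely moves, as in lazy training [Chizat et al., 2019].

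With random angles, a KAMA layer is Kac's walk. It mixes in $O(d^2\log d)$ steps in transportation distance [Oliveira, 2009] and in total variation [Pillai and Smith, 2026]. Recent preprints improve this to $O(d^2)$ [Liu, 2026, Jiang, 2026]. These results concern randomly drawn angles. The angles visited during training depend on the target and on the whole circuit, and they can move a distance of order $\sqrt d$.

We bound the Jacobian uniformly on a ball of that size. To the best of our knowledge, neither such a bound nor a global convergence theorem with $O(d^2)$ random planes was previously available.

Our contributions are as follows:

- In Section 2 we define the layers and their Jacobian.
- In Section 3 we give three obstructions that limit any conditioning theorem.
- In Section 4 we prove a conditioning theorem that matches all three, and deduce its consequences for arbitrary smooth losses.
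- In Section 5 we prove linear convergence of gradient descent on the squared geodesic distance. It holds for all targets when $k\ge Cd^2$, and within a constant fraction of the diameter at the sharp threshold.

All proofs are in the Appendix.

## 2 KAMA layers

Let $N=\binom d2$. We equip the space $\mathfrak{so}(d)$ of skew-symmetric matrices with the inner product $\langle A,B\rangle=\sum_{i<j}A_{ij}B_{ij}$ and the norm $|\cdot|$. The Euclidean norm of a vector is $\|\cdot\|$.

For a plane $e=\{i<j\}$, let $E_e$ have entry $1$ at $(j,i)$, entry $-1$ at $(i,j)$, and zeros elsewhere. These matrices form an orthonormal basis. Given planes $e_1,\dots,e_k$ and angles $\theta\in\mathbb R^k$, put
$$G_t=\exp(\theta_tE_{e_t}),\qquad Q_t=G_t\cdots G_1,\qquad Q(\theta)=Q_k .$$

Throughout, the planes are independent and uniform. The initial angles $\theta^0_t$ are uniform on $[0,2\pi)$, independent of each other and of the planes. *With high probability* (w.h.p.) means with probability tending to one as $d\to\infty$, uniformly over the permitted $k$ and $X$.

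**Rectangular layers:** Fix a deterministic $X\in\mathbb R^{d\times m}$ with orthonormal columns. The layer is $W(\theta)=Q(\theta)X$, and it takes values in $\mathcal M=\mathbb{SO}(d)X$. The choice $X=I$ gives square layers. The first $m$ columns of $I$ give the truncated layers of [Choromanski et al., 2019], with the renormalization scalars fixed at one.

Let $\mathcal V$ be the orthogonal complement of $\{V\in\mathfrak{so}(d):VX=0\}$. Then
$$\dim\mathcal V=\dim\mathcal M=dm-m(m+1)/2 .$$
The map $V\mapsto QVX$ identifies $\mathcal V$ with the tangent space at $QX$. The resulting geodesic distance is
$$\operatorname{dist}(QX,Y)=\min\{|g|:\ g\in\mathfrak{so}(d),\ Qe^{-g}X=Y\}\le\pi\sqrt{d/2}.\tag{1}$$

**The Jacobian:** We have $\partial Q/\partial\theta_t=Qw_t$, where $w_t=Q_{t-1}^\top E_{e_t}Q_{t-1}$. So the Jacobian $J(\theta):\mathbb R^k\to\mathcal V$ has adjoint $J^*Z=(\langle w_t,Z\rangle)_{t\le k}$. Its least singular value $s(\theta)$ is given by
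$$s(\theta)^2=\min_{Z\in\mathcal V,\ |Z|=1}\ \sum_{t=1}^k\langle E_{e_t},\,Q_{t-1}ZQ_{t-1}^\top\rangle^2 .\tag{2}$$
Thus $Z$ travels through the circuit, and each gate reads one of its entries.

## 3 Capacity of KAMA layers

**Proposition 1 (obstructions).**

1. *If $k<\dim\mathcal M$, then $s\equiv0$ and the image of $W$ has measure zero.*
2. *For square layers, $s(\theta)^2\le k/N$ for every $\theta$.*
3. *For square layers with $N\le k=O(d^2)$, w.h.p. there is $\theta$ with $s(\theta)=0$ and $\|\theta-\theta^0\|^2\le120\pi^2k/d$.*

By the third part, singular points lie within distance $O(\sqrt d)$ of the initialization when $k=O(d^2)$.

## 4 Random KAMA layers

Our main result shows that these obstructions give the correct scales.

**Theorem 1 (uniform conditioning).** *For every $\varepsilon>0$ there is $c=c(\varepsilon)\in(0,1]$ such that, if $k\ge\dim\mathcal M+\varepsilon d^2$, then w.h.p.*
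$$s(\theta)^2\ge\frac{ck}{d^2}\qquad\text{for every }\theta\text{ with }\|\theta-\theta^0\|^2\le\frac{ck}{d}.\tag{3}$$

The threshold is sharp to first order for square layers, and whenever $m$ is proportional to $d$.

**Corollary 1 (arbitrary losses).** *Suppose that (3) holds, and let $\mathcal L$ be any smooth function on $\mathcal M$.*

1. *Inside the open ball of (3), $\theta$ is a critical point or a local minimum of $\mathcal L\circ W$ exactly when $W(\theta)$ is one for $\mathcal L$.*
2. *Every smooth path in $\mathcal M$ that starts at $W(\theta^0)$ and has length less than $ck/d^{3/2}$ is traced exactly by a path of angles in that ball.*

Here $\mathcal L$ may be the loss of a smooth nonlinear network, viewed as a function of one layer. Within the ball, the parameterization creates no new traps.

**Plan of the proof:** A direct net over the ball is too large, because it has $k$ dimensions and there are only $k$ gates to supply randomness. We round the angles at random, following Maurey's method [Pisier, 1981]. This gives a small enough family, but the gates might read the rounding error very strongly.

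To prevent that, we let each gate erase the entry it reads. No part of the error can then be read twice. This absorbing evolution is the linearization of the coupling in [Oliveira, 2009], and we use it as a state observer in the sense of [Luenberger, 1964].

Three estimates complete the proof.

- Uniformly on the ball, every vector is spread out for most of the time (Lemma 2).
- After slightly more than $\dim\mathcal M$ gates, only a low-dimensional subspace escapes absorption (Lemma 3).
- A matrix whose mass is spread over its rows cannot escape absorption (Lemma 4).

The separate treatment of concentrated and spread vectors is familiar from [Rudelson and Vershynin, 2008].

## 5 Learning KAMA layers

Given a target $Y\in\mathcal M$, we minimize $f(\theta)=\frac12\operatorname{dist}(W(\theta),Y)^2$.

> **Algorithm 1** Gradient descent on the angles.
>
> **Input:** planes $e_1,\dots,e_k$, angles $\theta^0$, target $Y$, step size $\eta=d/(840k)$.
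>
> **for** $j=0,1,\dots$ **do**
> 1. Let $g$ be any minimizer in (1) for $Q=Q(\theta^j)$.
> 2. Set $\theta^{j+1}=\theta^j-\eta\,J(\theta^j)^*g$.

The vector $J^*g$ equals $\nabla f$ wherever $f$ is differentiable. For $X=I$, the matrix $g$ is a logarithm of $Y^\top Q$ of least norm.

**Theorem 2 (convergence).** *Let $k\ge\dim\mathcal M+\varepsilon d^2$, and let $c$ be as in Theorem 1. W.h.p., simultaneously for all $Y\in\mathcal M$ with*
$$\operatorname{dist}(W(\theta^0),Y)\le\frac{ck}{2d^{3/2}},\tag{4}$$
*the iterates of Algorithm 1 converge to an exact solution of $W(\theta)=Y$, and*
$$f(\theta^j)\le\Big(1-\frac{c}{840\,d}\Big)^jf(\theta^0).$$
*In particular, there is an absolute constant $C$ such that, for $k\ge Cd^2$, w.h.p. this holds for every $Y\in\mathcal M$. Distance $\xi\in(0,1)$ is then reached in $O(d\log(d/\xi))$ iterations.*

The target may be chosen after seeing the planes and the initialization. For square layers the order $d^2$ is optimal, by Proposition 1.

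## 6 Conclusions

Random planes give a well-conditioned parameterization at the parameter count, on a ball of the largest possible order. With a constant factor more planes, gradient descent on the geodesic loss reaches every rotation. So for exact fitting of square layers, choosing the planes can save at most a constant factor.

Three questions are not settled here. We do not prove convergence to all targets at the sharp threshold. For the Frobenius loss, which has saddles on $\mathcal M$ itself, we obtain Corollary 1 but no convergence theorem. Finally, the additive term $\varepsilon d^2$ leaves open the optimal number of planes when $m=o(d)$.

## Appendix A: Preliminaries

We assume that $d$ is large in terms of all fixed parameters. The letter $C$ denotes absolute constants. Let $\mathcal F_t$ be generated by the first $t$ planes and initial angles, and write $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_{t-1}]$. For a deterministic shift $\delta$, the angles $\theta^0+\delta$ are again independent and uniform modulo $2\pi$.

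If $\xi_t\in[0,b]$ is adapted, then each of the inequalities
$$\sum\xi_t\le2\sum\mathbb E_t\xi_t+br,\qquad\sum\mathbb E_t\xi_t\le2\sum\xi_t+2br\tag{5}$$
fails with probability at most $e^{-r}$. This follows from $\mathbb E_te^{\pm\xi_t/b}\le\exp((e^{\pm1}-1)\mathbb E_t\xi_t/b)$ and Markov's inequality.

**Rounds.** A *chain* in an interval $I$ of steps is an increasing sequence of steps in which consecutive planes intersect. The *round* of $t\in I$ is the length of the longest chain in $I$ ending at $t$. Let $D(I)$ be the number of rounds. Planes in the same round are disjoint.

**Lemma 1.** *For each interval $I$, with probability at least $1-d^{-29}$ we have $D(I)\le30(|I|/d+\log d)$.*

*Proof.* Two independent planes intersect with probability at most $4/d$. For an integer $r>30(|I|/d+\log d)$, the expected number of chains of length $r$ is at most $\binom{|I|}r(4/d)^{r-1}\le d(4e/30)^r\le de^{-r}$. ∎

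When there are at most $d^2$ steps, w.h.p. this bound holds for all intervals. We use it in deterministic estimates below. Martingale bounds are always applied without conditioning on it.

**Evolutions.** We use a vector evolution, a matrix evolution and an *absorbing* evolution:
$$x_t=G_tx_{t-1},\qquad Z_t=G_tZ_{t-1}G_t^\top,\qquad K_t=(\mathrm{Id}-P_t)(G_tK_{t-1}G_t^\top).$$
Here $P_t$ is the orthogonal projection onto $E_{e_t}$. Conjugation by a gate on $\{i,j\}$ fixes the entry $(i,j)$. It rotates the pair of entries $(i,l),(j,l)$ for each $l\notin\{i,j\}$.

The *amplitude* $a_{t,i}$ at the *site* $(t,i)$ is $|x_{t-1}(i)|$ for a vector. For a matrix it is the norm of row $i$ just before step $t$.

In all three evolutions, gates on disjoint planes commute. Neither changes the amplitudes on the other's plane, nor the entry that the other reads. So an interval may be executed round by round.

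Give each site the weight $\mu_{t,i}=1/d+\mathbf 1\{i\in e_t\}$. The *heavy mass* on $I$ at threshold $h$ is
$$T_h=\sum_{t\in I}\sum_i\mu_{t,i}\,a_{t,i}^2\,\mathbf 1\{a_{t,i}>h\}.$$

A *time cut* is the moment before a step of $I$. A *round cut* is the moment before a round, when $I$ is executed by rounds. Put $\Lambda(I)=|I|/d+D(I)$, which is at most $61|I|/d$ when $|I|\ge d\log d$. Summing the two parts of $\mu$ over the two kinds of cuts gives, for a vector evolution,
$$\sum\mu\,a^2\le\Lambda(I)\|x\|^2 .\tag{6}$$
Similarly, suppose that two evolutions on the same planes differ in norm by $\Delta_{\mathcal C}$ at each cut $\mathcal C$. Then their amplitudes satisfy
$$\sum\mu\,(a-a')^2\le\frac2d\sum_{\text{time cuts}}\Delta_{\mathcal C}^2+2\sum_{\text{round cuts}}\Delta_{\mathcal C}^2 .\tag{7}$$
Finally, at each site either $a'\ge a/2$ or $|a-a'|\ge a/2$. Hence
$$T_{2h}(a)\le4T_h(a')+4\sum\mu\,(a-a')^2 .\tag{8}$$

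## Appendix B: Vectors stay spread out

Call $I$ *$(h,\gamma,\beta)$-spreading* if the following holds. For every $\delta$ with $\sum_{t\in I}\delta_t^2\le\beta|I|/d$, every vector evolution of norm at most one with angles $\theta^0+\delta$ has $T_h\le\gamma|I|/d$.

**Lemma 2.** *For every $\gamma>0$ there are $M,\beta>0$ such that an interval with $d^{3/2}\le|I|\le d^2$ is w.h.p. $(\sqrt{M/d},\gamma,\beta)$-spreading.*

*Proof.* We first treat a large threshold and then lower it in a bounded number of stages.

**Step 1: concatenation.** Suppose that intervals of length $n\ge d\log d$ are w.h.p. $(h,\gamma,\beta)$-spreading. Then intervals of length $n'\le d^2$, where $n'/n\to\infty$, are w.h.p. $(h,63\gamma,\beta\gamma)$-spreading.

Indeed, cut the long interval into pieces of length $n$. By Markov's inequality, w.h.p. only an $o(1)$ fraction of the pieces fail to be spreading. A permitted shift exceeds $\beta n/d$ on at most a $\gamma$ fraction of them. Apply (6) to these pieces and to the remainder.

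**Step 2: duality.** Number the steps of the interval from $1$. Let $u_{t,i}$ be row $i$ of $Q_{t-1}$, so that $x_{t-1}(i)=\langle u_{t,i},x\rangle$. Split the interval into blocks of length $b=\lceil4d\log d\rceil$, the last possibly shorter. Put $\Lambda_*=61b/d$.

Let $\mathcal H$ be the set of sites with amplitude above $h$. For a block $B$, define
$$z_B=\sum_{(t,i)\in\mathcal H,\ t\in B}\mu_{t,i}\,x_{t-1}(i)\,u_{t,i}.$$
Then $T_h=\langle x,\sum_Bz_B\rangle$. By (6) and Cauchy–Schwarz,
$$\|z_B\|\le\Lambda_*,\qquad T_h^2\le\Big\|\sum_Bz_B\Big\|^2.\tag{9}$$

**Step 3: the threshold $h=d^{-1/20}$.** Let $I$ consist of $B_0$ full blocks, with $B_0$ a large constant. For complex angles define
$$\Sigma(\theta)=\sum\mu_{s,j}\,\mu_{t,i}\,|(G_{t-1}\cdots G_s)_{ij}|^6,$$
summing over all $i,j$ and all $s<t$ in distinct nonadjacent blocks.

Let $\zeta$ be a standard complex Gaussian vector. Every entire function $F$ satisfies
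$$|F(z)|^2\le e^{\|z\|^2}\,\mathbb E|F(\zeta)|^2,$$
by Cauchy–Schwarz applied to its Taylor series [Bargmann, 1961]. Applying this to the cubes of the matrix entries gives, for $\tau>0$,
$$\Sigma(\theta^0+\delta)\le e^{\|\delta\|^2/\tau^2}\,\mathbb E_\zeta\Sigma(\theta^0+\tau\zeta).\tag{10}$$

We estimate the mean of the right side. The imaginary part of an angle multiplies the squared norm $S$ of the affected pair by at most $\chi=e^{2\tau|\operatorname{Im}\zeta_t|}$. Choose $\tau$ so that $\varphi=\mathbb E\chi^3-1\le1/(100B_0)$.

The real part is an independent uniform rotation. It turns a complex pair of squared norm $S$ into one with squared moduli $\frac S2(1\pm\varrho\cos\psi)$, where $0\le\varrho\le1$ and $\psi$ is uniform. The sum of their cubes has mean at most $5S^3/8$.

Write $p_r=\sum_i|x(i)|^{2r}$. Averaging over the plane and using $p_2^2\le p_1p_3$ gives
$$\mathbb ES=\frac{2p_1}d,\qquad\mathbb ES^3\le\frac{2p_3}d+\frac{12p_1p_2}{d^2}\le\frac{2.2\,p_3}d+\frac{180\,p_1^3}{d^3}.$$
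By convexity, $(p_1+(\chi-1)S)^3\le p_1^3+(\chi^3-1)Sp_1^2$. So after one step,
$$\mathbb E(p_1')^3\le\Big(1+\frac{2\varphi}d\Big)p_1^3,\qquad\mathbb Ep_3'\le\Big(1-\frac1{2d}\Big)p_3+\frac{Cp_1^3}{d^3}.$$

Start from coordinate vector $j$ and condition on gate $s$. Between $b$ and $B_0b$ further gates act before step $t$. The conditional mean of $p_3$ just before step $t$ is therefore at most $C\chi^3d^{-1.9}$, where $\chi$ belongs to gate $s$.

Each weight has mean $3/d$, and $e_t$ is independent of the earlier gates. Hence
$$\mathbb E\,\Sigma(\theta^0+\tau\zeta)\le C(|I|/d)^2d^{-0.9}\le d^{-0.8}.$$
Choose $\beta$ so that the exponential in (10) is at most $d^{0.1}$ when $\|\delta\|^2\le\beta|I|/d$. By Markov's inequality, w.h.p. $\Sigma(\theta^0+\delta)\le d^{-0.6}$ for all such $\delta$.

By Hölder's inequality, nonadjacent blocks contribute to the square in (9) at most
$$2\Sigma^{1/6}\Big(\sum_{\mathcal H}\mu\,a^{6/5}\Big)^{5/3}\le2d^{-1/10}h^{-4/3}\Lambda(I)^{5/3}=o(1).$$
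Equal and adjacent blocks contribute at most $3B_0\Lambda_*^2$. Thus $T_h\le122B_0^{-1/2}|I|/d$, and $B_0$ can be taken as large as we wish.

**Step 4: a drift estimate.** Fix a deterministic shift and an interval of at most $\ell d$ steps. Take a starting vector of norm at most one that is determined by the past. Let $M\ge4$ and $h^2\ge M/d$. We claim that, with probability at least $1-3e^{-r}$,
$$T_{\sqrt{M/d}}\le C\,(T_h+\ell/M+h^2r+\log d).\tag{11}$$

Put $F(u)=u\log(1+ud/M)$ and $q(u)=u\min(1,ud/M)$. The potential $\sum_iF(x(i)^2)$ lies in $[0,\log(1+d)]$.

Consider a step acting on squared coordinates $u,v$ with sum $S$. It changes the potential by $A_t-B_t$, where
$$A_t=F(S)-F(u)-F(v),\qquad B_t=F(S)-F(S\cos^2\psi)-F(S\sin^2\psi)$$
and $\psi$ is uniform. Both terms lie in $[0,S\log2]$, and $A_t\le2uvd/M$. In particular $\mathbb E_tA_t\le4/(Md)$.

With probability $1/3$ we have $\cos^2\psi\in[\frac14,\frac34]$. In that case $B_t\ge q(S)/8\ge(q(u)+q(v))/8$.

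Call a coordinate *light* if its amplitude is at most $h$. Call a step light if both of its coordinates are light. At most $d/4$ coordinates are not light, so
$$\mathbb E_t[B_t\mathbf 1_{\rm light}]\ge\frac1{24d}\sum_{i\text{ light}}q(a_{t,i}^2).$$

Steps that are not light contribute at most $2T_h$ to $\sum A_t$. Also $\sum B_t\le\sum A_t+\log(1+d)$. Apply (5), with bound $2h^2$, to $A_t\mathbf 1_{\rm light}$ and to $B_t\mathbf 1_{\rm light}$. It follows that
$$\frac1d\sum_t\sum_{i\text{ light}}q(a_{t,i}^2)$$
is bounded by the right side of (11). A third application of (5) gives the same bound for $\sum_t\sum_{i\in e_t\text{ light}}q(a_{t,i}^2)$. Since $q(u)=u$ for $u\ge M/d$, this proves (11).

**Step 5: lowering the threshold.** Take an interval of length $n=\lceil d^{1.01}\rceil$, and put $\ell=n/d$. Let $\mathsf S(\alpha)$ be the following assertion: for every $\gamma>0$ there is $\beta\in(0,1]$ such that the interval is w.h.p. $(d^{-\alpha/2},\gamma,\beta)$-spreading. Steps 1 and 3 give $\mathsf S(0.1)$.

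Assume $\mathsf S(\alpha)$ for some $\alpha\in\{0.1,0.105,\dots,0.995\}$. Put $\alpha'=\alpha+0.005$. Fix $\gamma\le1/4$ and the corresponding $\beta$, and let $M=1/\gamma$.

Round a permitted shift toward zero to the grid $\ell^{-2}\mathbb Z^n$. The result is still permitted, and there are at most $(2n+1)^{\ell^5}$ possible results. Rounding moves a unit vector by at most $D(I)\ell^{-2}=o(1)$ at each cut. By (7) and (8), it suffices to treat grid shifts at half the desired threshold.

For a grid shift and a time $s$, call a vector *simple* if it is a combination of at most $d^{\alpha'}\log^2d$ vectors $u_{t,i}$ with $t\le s+1$, with coefficients in $[-1,1]$.

First restrict the coefficients to $d^{-3}\mathbb Z$. There are at most $\exp(d^{\alpha'}\log^4d)$ choices of shift, time, sites and coefficients. Each choice defines an $\mathcal F_s$-measurable vector. When its norm is at most one, apply (11) after time $s$ with
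$$h=d^{-\alpha/2},\qquad r=\gamma\ell d^\alpha\ge\gamma d^{\alpha'+0.005}.$$
The union bound succeeds, and $\mathsf S(\alpha)$ bounds $T_h$ by $\gamma\ell$. We remove the restriction on the coefficients using (6) and (8). Thus w.h.p. every simple vector $v$ with $\|v\|\le1/2$ satisfies
$$T_{2\sqrt{M/d}}(v)\le C\gamma\ell\quad\text{on the steps after }s.\tag{12}$$

Suppose that $\alpha'<1$. Use Step 2 with the threshold $h'=\frac12d^{-\alpha'/2}$.

The vector $u_{t,i}$ does not change until coordinate $i$ is next touched. So each vector occurring in $z_B$ also occurs at a touched heavy site of $B$, or at a heavy site of its last step. There are at most $(\Lambda_*+1)/h'^2$ such sites. The merged coefficients are at most $1+b/d$ in absolute value. Hence $v=z_B/(2\Lambda_*)$ is simple at the end of $B$, and $\|v\|\le1/2$.

By (6), the total weight of $\mathcal H$ is at most $C\ell d^{\alpha'}$. Therefore (12) gives
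$$\sum_{(t,i)\in\mathcal H\text{ after }B}\mu_{t,i}\langle u_{t,i},v\rangle^2\le C\gamma\ell+CM\ell d^{\alpha'-1}\le C\gamma\ell .$$
By Cauchy–Schwarz and (6),
$$\sum_{B'\text{ after }B}\langle z_B,z_{B'}\rangle\le C\Lambda_*\ell\sqrt\gamma .$$
There are $O(\ell/\Lambda_*)$ blocks, so (9) gives $T_{h'}\le C\gamma^{1/4}\ell$. As $\gamma$ was arbitrary, $\mathsf S(\alpha')$ holds.

When $\alpha'=1$, every vector of norm at most $1/2$ is simple at time $0$. Then (12) shows that the interval is w.h.p. $(8\sqrt{M/d},C\gamma,\beta)$-spreading. Step 1 completes the proof. ∎

## Appendix C: The absorbing evolution

In this section the shift is deterministic. Let $\mathcal K_t:\mathcal V\to\mathfrak{so}(d)$ be the linear contraction $K_0\mapsto K_t$, and put $H_t=\mathrm{Id}-\mathcal K_t^*\mathcal K_t$. Then
$$H_t=H_{t-1}+v_t\otimes v_t,\qquad v_t=\mathcal K_{t-1}^*E_{e_t},\qquad0\preceq H_t\preceq\mathrm{Id}.$$

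**Lemma 3.** *For $\varepsilon,\rho\in(0,1/2]$ there are $\lambda,c_2>0$ with the following property. Let $k_1=\dim\mathcal V+\lceil\varepsilon d^2/3\rceil$. With probability at least $1-2e^{-c_2d^2}$, the operator $H_{k_1}$ has at most $\rho N$ eigenvalues in $[0,\lambda]$.*

*Proof.* Fix $\lambda\le1/2$ and put $L=\log(2/\lambda)$. Define
$$R_t=\lambda\,\mathcal K_t(H_t+\lambda)^{-1}\mathcal K_t^*,$$
so that $0\preceq R_t\preceq\mathrm{Id}$. For a plane $e$, put $\psi_e(R)=\log(\lambda+\langle E_e,RE_e\rangle)$. Let $\Psi=\sum_e\psi_e$. We first show that the values $\psi_e$ stay close to each other on average.

Let $\widetilde R_t$ be $R_{t-1}$ conjugated by the orthogonal map $Z\mapsto G_tZG_t^\top$. Each diagonal entry of $R_t$ is at most the corresponding entry of $\widetilde R_t$. Hence
$$\Psi(\widetilde R_t)-\Psi(R_t)\le(\operatorname{tr}R_{t-1}-\operatorname{tr}R_t)/\lambda .$$
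The increments $\xi_t=\Psi(\widetilde R_t)-\Psi(R_{t-1})$ therefore satisfy
$$|\xi_t|\le2dL,\qquad\sum_t\xi_t\le NL+N/\lambda .$$

A gate rotates $d-2$ two-dimensional diagonal blocks of $\lambda+R_{t-1}$. Consider one with diagonal entries $p,q$ and eigenvalues $p',q'$. After a uniform rotation, the logarithm of either diagonal entry has mean
$$2\log\frac{\sqrt{p'}+\sqrt{q'}}2\ge\log\frac{p+q}4 .$$
So this block increases $\Psi$ by at least $|\log p-\log q|-\log16$ in expectation.

Let $V_t$ be the mean of $|\psi_e(R_{t-1})-\psi_{e'}(R_{t-1})|$ over planes sharing exactly one coordinate. We have shown that $\mathbb E_t\xi_t\ge(d-2)(V_t-\log16)$.

Apply Azuma's inequality twice. Outside an event of probability $2e^{-c_2d^2}$, where $c_2=c_2(\varepsilon,\lambda)$,
$$\sum_{t\le k_1}V_t\le3k_1,\qquad\sum_{t\le k_1}\psi_{e_t}(R_{t-1})\ge\sum_{t\le k_1}\frac{\Psi(R_{t-1})}N-k_1.\tag{13}$$

Suppose that (13) holds and that $H_{k_1}$ has more than $\rho N$ eigenvalues in $[0,\lambda]$. Then so does every earlier $H_t$, which gives $\operatorname{tr}R_t\ge\rho N/4$. So at least a $\rho/8$ fraction of the diagonal entries of $R_t$ are at least $\rho/8$.

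Two uniform disjoint planes can be joined through a uniformly chosen plane that meets both. Hence the mean of $|\psi_e-\psi_{e'}|$ over all pairs of planes is at most $2V_t$. It follows that
$$\Psi(R_{t-1})/N\ge\log(\rho/8)-16V_t/\rho .$$

By the matrix determinant lemma and (13), there is $C_\rho$ depending only on $\rho$ such that
$$\dim\mathcal V\cdot\log\frac2\lambda\ \ge\ \log\det\Big(\mathrm{Id}+\frac{H_{k_1}}\lambda\Big)=\sum_{t\le k_1}\Big(\psi_{e_t}(R_{t-1})+\log\frac1\lambda\Big)\ \ge\ k_1\Big(\log\frac1\lambda-C_\rho\Big).$$
Since $k_1-\dim\mathcal V\ge\varepsilon d^2/3$, this is impossible when $\lambda=\lambda(\varepsilon,\rho)$ is small enough. ∎

**Lemma 4.** *For $\varepsilon>0$ and $M\ge8$ there are $\kappa\in(0,1/2]$ and $c_1>0$ with the following property. Let $I$ have length $n\in[\varepsilon d^2/2,d^2]$. Start the absorbing evolution on $I$ from a matrix of norm at most one that is determined by the past. Then*
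$$\mathbb P\Big(|K_{\rm end}|^2\ge1-\kappa\ \text{ and }\ T_{\sqrt{M/d}}\le\frac n{200d}\Big)\le3e^{-c_1d^2}.$$

*Proof.* We show that, on this event, the entropy
$$\mathcal S(K)=-\sum_{i<j}K_{ij}^2\log K_{ij}^2$$
would have to leave its range $[0,1+\log N]$.

Write $T=T_{\sqrt{M/d}}$ and $y_t=\langle E_{e_t},K_{t-1}\rangle$. On the event we have $\sum y_t^2\le\kappa$, and $|K_t|^2\ge1/2$ throughout. The erasures remove at most $1+\log n$ of entropy in total.

For a gate on $\{i,j\}$, let $S=a_{t,i}^2+a_{t,j}^2-2y_t^2$. A rotated pair $(p,q)$ changes the entropy by
$$(p^2+q^2)\Big[\mathrm h(\cos^2\psi)-\mathrm h\Big(\frac{p^2}{p^2+q^2}\Big)\Big],$$
where $\mathrm h$ is the binary entropy and $\psi$ is uniform. Sum the two terms separately over the pairs, and write the change as $B_t-A_t$.

Then $0\le A_t,B_t\le S$. Given the plane, $B_t$ has mean at least $S/6$. Since $\mathrm h(u)\le2\sqrt{u(1-u)}$, we also have
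$$A_t\le2\sum_l|K_{t-1}(i,l)K_{t-1}(j,l)| .$$
The range of the entropy gives
$$\sum B_t\le\sum A_t+C\log d.\tag{14}$$

Call a row *light* if its squared norm is at most $M/d$. Call a step light if both of its rows are light. Let $U_t$ be the total squared norm of the other rows before step $t$, so that $\sum U_t/d\le T$. At most $d/4$ rows are not light. Hence
$$\sum\mathbb E_t[B_t\mathbf 1_{\rm light}]\ge\frac16\sum_t\Big(\frac{1-U_t}d-\frac2N\Big)\ge\frac{n/d-T}6-C.\tag{15}$$

A light column has $\ell_1$ norm at most $\sqrt M$, and the $\ell_1$ norms of all columns sum to $2N\,\mathbb E_t|y_t|$. Thus
$$\mathbb E_tA_t\le\frac4{d^2}\sum_l\|K_{t-1}(\cdot,l)\|_1^2\le\frac{4U_t}d+4\sqrt M\,\mathbb E_t|y_t| .$$

Put $b_t=\mathbb E_t\min(d|y_t|,1)$. Since $\mathbb E_ty_t^2\le1/N$, Cauchy–Schwarz gives $d\,\mathbb E_t|y_t|\le3\sqrt{b_t}$. By (5) with $r=c_1d^2$,
$$\bar b:=\frac1n\sum b_t\le2\sqrt{2\kappa/\varepsilon}+4c_1/\varepsilon .$$
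Consequently $\sum\mathbb E_tA_t\le4T+12\sqrt{M\bar b}\,n/d$.

Apply (5) twice more, to $A_t\mathbf 1_{\rm light}$ and $B_t\mathbf 1_{\rm light}$. Both are bounded by $2M/d$. The remaining steps contribute at most $2T$ to $\sum A_t$. Combining (14) and (15), we obtain
$$\frac{n/d-T}6\le20T+48\sqrt{M\bar b}\,\frac nd+8Mc_1d+C\log d .$$
If $T\le n/(200d)$, this is false for small enough $\kappa$ and $c_1$. So on the event one of the three applications of (5) must fail. ∎

## Appendix D: Proof of Theorem 1

We may assume that $\varepsilon\le1/2$. First let $k=\dim\mathcal V+\lceil\varepsilon d^2\rceil$, so that $k\le d^2$. Take $k_1$ as in Lemma 3, and let $I=(k_1,k]$ and $n=|I|$.

We show that there are $\sigma,c_0>0$ such that, w.h.p., $s(\theta^0+\delta)>\sigma$ whenever $\|\delta\|^2\le c_0d$.

**Constants.** We choose them in the following order.

1. Take $M\ge8$ and $\beta$ from Lemma 2 with $\gamma=10^{-4}$. Put $h=\sqrt{M/d}$.
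2. Take $\kappa$ and $c_1$ from Lemma 4, with $16M$ in place of $M$.
3. Take $0<\nu\le\min(\kappa/6,10^{-4})$. Then take $\rho$ so small that $(3/\nu)^{\rho N}\le e^{c_1d^2/3}$.
4. Take $\lambda$ and $c_2$ from Lemma 3.
5. Take $\sigma>0$ with $8\sqrt\sigma\le\lambda\nu^2$. Put $\tau^2=\sigma/(120d)$.
6. Take $c_0\le\beta\varepsilon/2$ so small that the set
$$\mathcal D=\{\delta'\in\tau\mathbb Z^k:\ \|\delta'\|_1\le4\sqrt{c_0kd}\}$$
has at most $\exp(\min(c_1,c_2)d^2/3)$ elements.

The last choice is possible. Indeed $\|\delta'/\tau\|_1\le\omega d^2$ with $\omega=4\sqrt{120c_0/\sigma}$, so $\log|\mathcal D|\le\omega d^2\log(e(2+\omega)/\omega)$.

**The good event.** For $\delta'\in\mathcal D$, consider $H_{k_1}$ at the angles $\theta^0+\delta'$. Let $\mathcal V(\delta')$ be the span of its eigenvectors with eigenvalue at most $\lambda$. By Lemma 3, w.h.p. all of these spaces have dimension at most $\rho N$.

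Condition on $\mathcal F_{k_1}$, and choose a $\nu$-net of the unit ball of each space, with at most $(3/\nu)^{\rho N}$ points. By a union bound, w.h.p. the event in Lemma 4 occurs for no $\delta'$ and no evolution started at time $0$ from a point of its net.

We also assume the conclusions of Lemmas 1 and 2. In particular, the whole circuit has at most $60d$ rounds.

Suppose now that $\theta=\theta^0+\delta$, where $\|\delta\|^2\le c_0d$ and $s(\theta)\le\sigma$. By (2), some unit $Z\in\mathcal V$ has readings $y_t=\langle E_{e_t},Z_{t-1}\rangle$ with $\sum y_t^2\le\sigma^2$. We derive a contradiction.

**Absorption changes little.** Let $\Delta_t$ be the absorbing evolution of $Z$ minus its matrix evolution, both at the angles $\theta$. Then
$$|\Delta_t|^2=|\Delta_{t-1}|^2-\langle E_{e_t},\Delta_{t-1}\rangle^2+y_t^2 .$$
The same identity holds when gates are executed by rounds. For a cut $\mathcal C$ of $I$, or the end of the circuit, let $\mathcal K_{\mathcal C}$ and $Z_{\mathcal C}$ denote the evolutions from time $0$ to $\mathcal C$. We obtain
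$$|\mathcal K_{\mathcal C}(\theta)Z-Z_{\mathcal C}|\le\sigma.\tag{16}$$

**Random rounding.** Round each $\delta_t$, independently and without bias, to a neighboring point $\delta'_t\in\tau\mathbb Z$. Put $\theta'=\theta^0+\delta'$, and write $\mathbb E'$ for the expectation over this rounding alone. We have $\mathbb E'\|\delta'\|_1=\|\delta\|_1\le\sqrt{c_0kd}$.

In one round, rounding inserts a conjugation by $e^S$, where $S=\sum(\theta'_t-\theta_t)E_{e_t}$. The planes are disjoint, so $\|S\|_{\rm op}\le\tau$. Also $\mathbb E'S=0$. The mean of this conjugation is therefore within $2\tau^2$ of the identity in operator norm.

Different rounds are rounded independently, and all the maps involved are contractions. Hence
$$\|\mathbb E'\mathcal K_{\mathcal C}(\theta')-\mathcal K_{\mathcal C}(\theta)\|_{\rm op}\le120d\tau^2=\sigma .$$
Put $K'_{\mathcal C}=\mathcal K_{\mathcal C}(\theta')Z$. Since $|K'_{\mathcal C}|\le1=|Z_{\mathcal C}|$, inequality (16) yields
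$$\mathbb E'|K'_{\mathcal C}-Z_{\mathcal C}|^2\le2-2\langle Z_{\mathcal C},\mathbb E'K'_{\mathcal C}\rangle\le4\sigma .$$

Let $a$ and $a'$ be the amplitudes of $Z_t$ and $K'_t$ on $I$. By (7) and three applications of Markov's inequality, some rounding satisfies
$$\delta'\in\mathcal D,\qquad|K'_k-Z_k|\le4\sqrt\sigma,\qquad\sum\mu\,(a-a')^2\le32\sigma\Lambda(I).\tag{17}$$

**The contradiction.** At the angles $\theta'$ we have
$$\langle Z,H_{k_1}Z\rangle\le1-|K'_k|^2\le8\sqrt\sigma\le\lambda\nu^2 .$$
So $Z$ is within $\nu$ of $\mathcal V(\delta')$, and within $2\nu$ of a point $Z''$ of its net.

Let $K''$ be the absorbing evolution of $Z''$ at $\theta'$, with amplitudes $a''$. It stays within $2\nu$ of $K'$ at every cut. By (17) and (7),
$$|K''_k|^2\ge1-6\nu\ge1-\kappa,\qquad\sum\mu\,(a-a'')^2\le80\nu^2\Lambda(I).$$

Diagonalize $ZZ^\top$, which has trace $2$. This shows that $a_{t,i}^2/2$ is a fixed convex combination of squared amplitudes of unit vector evolutions at the angles $\theta$. Wherever $a_{t,i}>2h$, at least half of this combination comes from amplitudes above $h$. Lemma 2 therefore gives $T_{2h}(a)\le4\gamma n/d$. By (8),
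$$T_{4h}(a'')\le16\gamma\frac nd+320\nu^2\Lambda(I)\le\frac n{200d}.$$
So $K''$ realizes the event of Lemma 4, which we excluded. This proves the claim.

**Larger $k$.** Additional gates only add terms to (2). This covers all permitted $k\le d^2$.

For $k>d^2$, use the claim with $\mathcal V=\mathfrak{so}(d)$ and $\varepsilon=1/2$. The circuit contains $q\ge k/(2d^2)$ disjoint intervals of the required length. By Markov's inequality, w.h.p. the claim holds for at least $3q/4$ of them.

If $\|\delta\|^2\le c_0dq/4$, then at most $q/4$ intervals carry a squared shift above $c_0d$. At least $q/2$ intervals remain. Each contributes at least $\sigma^2$ to (2), because the preceding gates preserve $|Z|$. This proves (3). ∎

## Appendix E: Remaining proofs

**Proof of Proposition 1.** The first part holds for any smooth map into a manifold of larger dimension. The second follows from $\operatorname{tr}JJ^*=\sum|w_t|^2=k$.

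For the third, since $k=O(N)$, w.h.p. some plane $\{i,j\}$ is never drawn. By Lemma 1, w.h.p. at most $120k/d$ gates touch $i$ or $j$. Move each of their angles by at most $\pi$, to a multiple of $2\pi$. Then $E_{\{i,j\}}$ is fixed by every gate and read by none. ∎

**Proof of Corollary 1.** In the open ball $W$ is a submersion, and hence an open map. This gives the first part.

For the second, lift the path by solving $\dot\theta=J^*(JJ^*)^{-1}V$, where $V\in\mathcal V$ represents its velocity. Inside the ball we have $\|\dot\theta\|\le|V|\,d/\sqrt{ck}$. So the lift stays a positive distance from the boundary, and it exists along the whole path. ∎

**Proof of Theorem 2.** Assume (3), and assume that the circuit has $D\le60k/d$ rounds. We first prove a descent inequality that holds even where $f$ is not differentiable.

Let $g$ be a minimizer in (1). Then $\|g\|_{\rm op}\le\pi$. We also have $g\in\mathcal V$. To see this, let $VX=0$. The path $u\mapsto e^{ug}e^{uV}$, for $u\in[0,1]$, has length $|g+V|$. So minimality gives $|g|\le|g+V|$ for all such $V$.

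For $v\in\mathbb R^k$, let $V_r$ be the sum of $v_tw_t$ over round $r$. The $w_t$ in one round are orthonormal. Hence $S:=\sum_r|V_r|\le\sqrt D\,\|v\|$. Moreover,
$$Q(\theta+v)=Q(\theta)\,e^{V_D}\cdots e^{V_1}.$$
So $\operatorname{dist}(W(\theta+v),Y)$ is at most the length of the path
$$u\mapsto e^{ug}e^{uV_D}\cdots e^{uV_1},\qquad u\in[0,1].$$

The speed of this path is $|g+\sum_rU_rV_rU_r^\top|$, where $U_r=e^{uV_D}\cdots e^{uV_{r+1}}$. Since $|[V,g]|\le2\pi|V|$, we have $|U_r^\top gU_r-g|\le2\pi S$. The squared speed is therefore at most
$$|g|^2+2\langle J^*g,v\rangle+(4\pi+1)S^2 .$$
It follows that
$$f(\theta+v)\le f(\theta)+\langle J^*g,v\rangle+7D\|v\|^2.\tag{18}$$

The rest is the path-length argument of [Oymak and Soltanolkotabi, 2019]. Put $s_0=\sqrt{ck}/d$ and $r_j=\operatorname{dist}(W(\theta^j),Y)$. Let $p_j=J^*g$ at iteration $j$.

While $\theta^j$ lies in the ball, we have $\|p_j\|\ge s_0r_j$. Since $\eta\le1/(14D)$, inequality (18) gives $r_j^2-r_{j+1}^2\ge\eta\|p_j\|^2$. Thus
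$$r_{j+1}^2\le(1-\eta s_0^2)\,r_j^2,\qquad\|\theta^{j+1}-\theta^j\|\le\frac{2(r_j-r_{j+1})}{s_0}.$$

By (4), the total distance traveled is at most $2r_0/s_0\le\sqrt{ck/d}$. By induction, every iterate stays in the ball. The iterates converge, and $\eta s_0^2=c/(840d)$ gives the stated rate.

Finally, take $\varepsilon=1/2$ and $k\ge5d^2/c$. The right side of (4) is then at least $2.5\sqrt d$, which exceeds the bound on the diameter in (1). So every target is covered. ∎
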